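# Oracle complexity below √n for convex quadratic programming by a randomized stabilized method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods solve a convex quadratic program with $n$ inequality constraints using about $\sqrt n$ linear systems per digit of accuracy. This paper shows that fewer systems suffice. We prove that there is a randomized stabilized method that reaches relative accuracy $\varepsilon$ with an expected number of $\widetilde O(n^{22/45}\log(1/\varepsilon))$ systems, each with one right-hand side. Linear programs are included, the variable may lie in a Banach space, and no constraint qualification is needed. We assume that the systems are solvable and that a KKT point exists, with a known bound on its slack and multiplier. The result is an oracle bound: the data are accessed only through the systems, their weight matrices may be dense, and all other computation is free.

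## 1 Introduction

The subject of this paper is the problem

$$\mathop{\rm minimize}_{u\in X}\ f(u)\qquad\text{subject to}\quad G(u)\ge0,\tag{1}$$

where $X$ is a real Banach space, $f\colon X\to\mathbb R$ is a continuous convex quadratic function, and $G\colon X\to\mathbb R^n$ is continuous and affine. Linear equality constraints can be absorbed into $X$.

Stabilized sequential quadratic programming (SQP) methods reduce nonlinear problems to a few constrained quadratic ones. They originate with Wright [20] and Hager [8], and have been extended to Banach spaces by Yamakawa [21] and to composite problems by Hang and Sarabi [9]. These analyses count subproblems. When a subproblem is convex and has finitely many inequalities, it has the form (1), and one may ask how many linear equations it costs. Newton-type solvers for (1) use systems of the form

$$f'(u)+G'^*\bigl(QG(u)-r\bigr)=0,\tag{2}$$

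where the solver chooses a symmetric positive definite matrix $Q$ and a vector $r\in\mathbb R^n$. For a linear program, (2) is a weighted least-squares problem.

Renegar [16] and Kojima et al. [10] showed that $O(\sqrt n)$ such systems halve the duality gap. Changing the barrier does not improve the standard analysis, because every self-concordant barrier for the orthant has parameter at least $n$ [14]. For linear programs, Lee and Sidford [11] replaced $n$ by the rank of the constraint matrix, which can still be of order $n$. Smaller exponents are known for special structures, such as unit-capacity flows [12] and M-matrices [19]. Sketching has been used to make the iterations cheaper [4]. Todd and Ye [18] proved a lower bound of order $n^{1/3}$ for a class of interior-point methods. To our knowledge, no bound of order $n^{1/2-c}$, with $c>0$ and logarithmic dependence on the accuracy, was known for general linear programs, even with unlimited computation between solves.

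We prove such a bound. Suppose that (2) is always solvable and that (1) has a KKT point whose slack and multiplier have total norm at most a known number $R$. Theorem 1 gives a randomized method that reduces the KKT residual to $\varepsilon R$ with an expected number of

$$\widetilde O\bigl(n^{1/2-1/90}\log(1/\varepsilon)\bigr)$$

systems (2), and with no other access to $f$ or $G$. Hence $\sqrt n$ is not an information-theoretic barrier for linear or convex quadratic programming. The theorem does not bound running time. The matrices $Q$ need not be diagonal, and parts of the method are obtained from the minimax theorem.

The idea is as follows. Path following is slowest when each solve reveals a large change in only a few coordinates. Products with random vectors can predict such changes, but they cost more than they save on one subproblem, and the Newton matrix keeps changing. A stabilization term keeps most coordinates near their original scale, so the same products can serve many subproblems. The remaining coordinates cause an error of low rank, and an error of rank $h$ costs about $\sqrt h$ solves, up to a small power of $n$.

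Several tools are borrowed. The outer iteration is a relaxed Bregman proximal method [7]. The passage from Bayesian to worst-case guarantees is in the spirit of [5], and the determinant potential is familiar from [1]. Decoupling by a random number of observations appears in [13, 15]. Reusing randomness after randomly shifted rounding goes back to Saks and Zhou [17].

Section 2 fixes the model, Section 3 states the stabilized iteration, Section 4 analyzes it, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and standard facts

Scalar functions act on vectors componentwise. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The vectors supported on an index set $J$ form the subspace $\mathbb R^J$, and $y_J$ is the projection of $y$ onto it. A *sign vector on $J$* has independent uniform entries $\pm1$ on $J$ and zeros elsewhere. It is *full* if $J=\{1,\dots,n\}$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log n$.

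We use four standard facts.

**(F1)** If $m_j=\mathbb E[\xi\mid\mathcal F_j]$ and $S^2=\sum_j(m_j-m_{j-1})^2$, then $\mathbb ES^2\le\mathbb E\xi^2$ and $\Pr(S>t)\le3\mathbb E|\xi|/t$ [6].

**(F2)** A full sign vector $g$ satisfies $\mathbb E\langle g,y\rangle^2\langle g,z\rangle^2\le3\|y\|^2\|z\|^2$ and $\|y\|\le2\mathbb E|\langle g,y\rangle|$. Given $N\ge2$ vectors $y$ and $C\log N$ independent full sign vectors, with probability at least $0.99$ every empirical mean of $\langle g,y\rangle^2$ lies between $\frac12\|y\|^2$ and $2\|y\|^2$ [2].

**(F3)** Let $y,z$ be finitely valued random variables with mutual information $\iota$. If $z'$ is a copy of $z$ independent of $y$, then

$$|\mathbb E\varphi(y,z)-\mathbb E\varphi(y,z')|^2\le2\iota\,\bigl(\mathbb E\varphi(y,z)^2+\mathbb E\varphi(y,z')^2\bigr).$$

This follows from the Cauchy–Schwarz inequality, since relative entropy dominates the squared Hellinger distance.

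**(F4)** $\inf_{Q\succ0}\bigl(\|Q^{1/2}F_1\|_F^2+\|Q^{-1/2}F_2\|_F^2\bigr)=2\|F_1^TF_2\|_*$; see [3].

### 2.2 Optimality conditions and the oracle

A pair $(u,s)\in X\times\mathbb R^n$ is a KKT point of (1) if $f'(u)=G'^*s$ and $\min\{G(u),s\}=0$. We make two assumptions.

**(A1)** System (2) has a solution for every $Q\succ0$ and every $r$.

**(A2)** There is a KKT point $(\bar u,\bar s)$ with $\|G(\bar u)\|+\|\bar s\|\le R$, where $R>0$ is known.

In finite dimensions, (A2) implies (A1). A *call* $(Q,r)$ returns a solution $u$ of (2), together with $x=G(u)$ and $s=r-Qx$. Define

$$\mathcal V=\{(G(u),s): f'(u)=G'^*s\}.$$

On differences $(\dot x,\dot s)$ of points of $\mathcal V$, the form $\langle\dot x,\dot s'\rangle=f''(\dot u,\dot u')$ is symmetric and positive semidefinite. Thus a call returns the unique point of $\mathcal V$ with $Qx+s=r$. Taking $Q=I$ gives

$$\mathcal V=\{(x_0+Pr,\ r-x_0-Pr):r\in\mathbb R^n\},\qquad P=P^T,\quad 0\preceq P\preceq I.$$

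Any set of this form is called an *instance*. It is the graph of the subdifferential of a closed convex function. Its differences satisfy

$$0\le\|(I-P)\dot x\|^2=\|P\dot s\|^2\le\langle\dot x,\dot s\rangle.\tag{3}$$

Once $x_0$ is known, a product with $P$ costs one call. Translations, positive multiples, and positive diagonal scalings $(x,s)\mapsto(Dx,D^{-1}s)$ map instances to instances and calls to calls. Since $n+2$ calls solve the problem, we assume throughout that $n$ is large.

### 2.3 Reduction to prior distributions

Fix a class of instances that all meet a given ball, a compact set of calls, a compact set of outputs, and $\tau>0$. Answers are bounded and uniformly continuous in the call, uniformly over the class. By rounding calls and answers to finite nets, an algorithm sees one of finitely many vectors, within $\tau$ of the exact answer to the intended call. Outputs are rounded in the same way. The algorithm may also receive a fixed number of sign vectors $g$ with rounded products $Pg$.

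**Lemma 1.** Suppose that, for every finitely supported distribution on the class, some such algorithm with $k$ calls succeeds with probability at least $0.9$. Then one randomized algorithm with $k$ calls succeeds with probability at least $0.9$ on every instance of the class.

*Proof.* There are finitely many deterministic algorithms. Their success probabilities over the sign vectors take finitely many values, so the instances fall into finitely many types. Apply von Neumann's minimax theorem. ∎

We call such a distribution a *prior*, and its conditional distribution given the observations a *posterior*. Rounding will produce errors $O(\tau)$ with constants independent of the prior. We choose $\tau$ last, small enough to absorb them.

## 3 Stabilized method

Set

$$b=n^{1/90},\qquad \ell=\log n,\qquad \lambda=b^{16},\qquad \rho=b^{26},\qquad A=b^{30}.$$

The method consists of phases, each costing $\widetilde O(b^{44})=\widetilde O(n^{22/45})$ calls. In each phase, the instance is shifted and scaled so that some unknown $\theta^*$ satisfies

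$$(e^{\theta^*},e^{-\theta^*})\in\mathcal V,\qquad\sum_i\cosh\theta_i^*\le9n.\tag{4}$$

Given a center $c\in\mathbb R^n$, the *stabilized subproblem* is

$$\mathrm S(c):\qquad\text{find }\theta\text{ with}\quad w(\theta,c):=\bigl(e^\theta+\lambda(\theta-c),\ e^{-\theta}-\lambda(\theta-c)\bigr)\in\mathcal V.$$

As in stabilized SQP, the equations are relaxed by a multiple of the change in the unknown. Writing $w=(x,s)$, both $x_i$ and $-s_i$ are increasing bijections of $\theta_i\in\mathbb R$. So $\mathrm S(c)$ amounts to minimizing a closed convex function plus a finite, strictly convex function of superlinear growth. It therefore has a unique solution.

If $(\dot x,\dot s)=w(\theta,c)-w(\theta',c')$ and $d=(\theta-c)-(\theta'-c')$, then

$$-\langle\dot x,\dot s\rangle=2\sum_i\bigl(\cosh(\theta_i-\theta_i')-1\bigr)+2\lambda\langle d,\sinh\theta-\sinh\theta'\rangle+\lambda^2\|d\|^2.\tag{5}$$

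For $c=c'$, we denote this quantity by $\lambda^2\Delta(\theta,\theta')$. We also put

$$M(\theta,\theta')=\langle\theta-\theta',\sinh\theta-\sinh\theta'\rangle=\sum_i(\theta_i-\theta_i')\tanh\tfrac{\theta_i-\theta_i'}2\,(\cosh\theta_i+\cosh\theta_i').\tag{6}$$

On the cube $\Theta=[-2\ell,2\ell]^n$, it follows that

$$\sum_i(\theta_i-\theta_i')^2(\cosh\theta_i+\cosh\theta_i')\le C\ell M(\theta,\theta').\tag{7}$$

Let $\alpha_0>0$ be a small absolute constant.

**Algorithm 1 (one phase).**

- *Step 0.* Set $c=0$, $\bar H=K=\emptyset$, and $\kappa_i=1$ for all $i$.
- *Step 1.* Let $\theta$ be the solution of $\mathrm S(c)$, rounded to a grid of mesh $n^{-10}$. The grid is shifted by a fresh uniformly random multiple of $n^{-20}$ in $[0,n^{-10})$.
- *Step 2.* Set $\alpha=\frac{\alpha_0}{\ell}\min\bigl\{1,\sqrt{n/(\lambda M(\theta,c))}\bigr\}$. Record $w(\theta,c)$ with weight $\alpha$. Update $c_i\leftarrow c_i+\alpha\kappa_i(\theta_i-c_i)$.
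- *Step 3.* Add $i$ to $\bar H$ if $\cosh c_i\ge\lambda\rho$, and to $K$ if $\cosh c_i\ge\lambda A$. Double $\kappa_i$ when $i$ first enters either set.
- *Step 4.* If the weights total at least $50\lambda\ell$, return the weighted mean of the recorded points. Otherwise go to Step 1.

The doubling in Step 3 limits the number of coordinates that ever become large. Step 1 is implemented in Section 4.

## 4 Complexity analysis

### 4.1 The outer iteration

**Proposition 1.** Suppose that (4) holds and that Step 1 is carried out correctly. Then:

1. Always $\|\theta\|_\infty,\|c\|_\infty\le\frac32\ell$, $|\bar H|\le C\ell b^{48}$, and $|K|\le C\ell b^{44}$.
2. There are $\widetilde O(b^{16})$ iterations, and $\widetilde O(b^{15})$ of them have $M(\theta,c)>b^{76}$.
3. The first solution satisfies $\Delta(\theta,0)\le C\ell b^{74}$. If $\theta,\theta^+$ solve consecutive subproblems and $(\dot x,\dot s)=w(\theta^+,c^+)-w(\theta,c)$, then
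$$\Delta(\theta^+,\theta+c^+-c)+\lambda^{-2}\langle\dot x,\dot s\rangle\le Cb^{58}.$$
4. The output is within $n^{-6}$ of a point $(\hat x,\hat s)\in\mathcal V$ with $\langle\hat x,\hat s\rangle\le n+1$, $\hat x_i+\frac14>0$, and $(\hat x_i+\frac14)(\hat s_i+\frac14)\ge1$.

*Proof.* Define

$$\psi_i(a)=\cosh a-\cosh\theta_i^*-(a-\theta_i^*)\sinh\theta_i^*\ge0,\qquad\Phi=\sum_i\psi_i(c_i)/\kappa_i.$$

Initially $\Phi\le C\ell n$. Relations (3) and (5), with $\theta'=c'=\theta^*$, give

$$2\langle\theta-c,\sinh\theta-\sinh\theta^*\rangle+\lambda\|\theta-c\|^2\le0.\tag{8}$$

By convexity, $\sum_i\psi_i(\theta_i)\le\sum_i\psi_i(c_i)\le4\Phi$. Hence the bounds on $\theta$ and $c$ hold as long as $\Phi\le C\ell n$. Rounding then changes the estimates below by $O(n^{-6})$ per iteration. This is negligible during the first $n$ iterations, and item 2 shows that there are no others.

For small $\alpha_0$ we have $\|c^+-c\|_\infty\le1$. Taylor's formula, (7) and (8) show that Step 2 changes $\Phi$ by at most

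$$-\alpha M(\theta,c)+C\ell\alpha^2M(\theta,c)\le-\tfrac12\alpha M(\theta,c).$$

Step 3 does not increase $\Phi$. The stopping rule allows $O(\lambda\ell^2)$ iterations with $M\le n/\lambda$. For $\nu\ge1$, an iteration with $M>\nu^2n/\lambda$ decreases $\Phi$ by at least $\alpha_0\nu n/(2\lambda\ell)$, so there are $O(\lambda\ell^2/\nu)$ of them. Taking $\nu=1$ and $\nu=b$ proves item 2.

Suppose that $i$ enters a set at the threshold $a\in\{\lambda\rho,\lambda A\}$. Then $\psi_i(c_i)\ge a-4\ell\cosh\theta_i^*$. Either $\cosh\theta_i^*\ge a/(8\ell)$, or the doubling decreases $\Phi$ by at least $a/8$. Each case occurs at most $C\ell n/a$ times. This proves item 1.

For $c=0$, inequality (8) gives $2M(\theta,0)+\lambda\|\theta\|^2\le C\ell n$. Since $\cosh a-1\le a\sinh a$, the first claim of item 3 follows. For the second, let $\delta=c^+-c$, $\theta^0=\theta+\delta$, and $d=\theta^+-\theta^0$. By (5) and (7),

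$$\begin{aligned}
&\langle\dot x,\dot s\rangle+2\sum_i(\cosh(d_i+\delta_i)-1)+2\lambda M(\theta^+,\theta^0)+\lambda^2\|d\|^2\\
&\qquad=-2\lambda\langle d,\sinh\theta^0-\sinh\theta\rangle\le\lambda M(\theta^+,\theta^0)+C\lambda\ell\sum_i\delta_i^2\cosh\theta_i.
\end{aligned}$$

The last term is at most $C\lambda\ell^2\alpha^2M(\theta,c)\le Cn$. Also $\cosh d_i-1\le C(\cosh(d_i+\delta_i)-1+\delta_i^2)$. Dividing by $\lambda^2$ proves item 3.

Let $(\hat x,\hat s)$ be the weighted mean of the exact points $w(\theta,c)$. Each $\kappa_i$ takes at most three values, so telescoping gives $|\sum\alpha(\theta_i-c_i)|\le12\ell$. Thus $\hat x_i+\frac14$ and $\hat s_i+\frac14$ dominate the means of $e^{\theta_i}$ and $e^{-\theta_i}$, whose product is at least one.

Finally, $\langle x,s\rangle$ is convex on $\mathcal V$, and its value at $w(\theta,c)$ is at most $n-2\lambda\langle\theta-c,\sinh\theta\rangle$. Since $c_i^+$ lies between $c_i$ and $\theta_i$,

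$$\alpha(\theta_i-c_i)\sinh\theta_i\ge(\cosh c_i^+-\cosh c_i)/\kappa_i.$$

The right-hand sides have a nonnegative sum over the iterations, because $c_i$ starts at zero and $1/\kappa_i$ is nonincreasing. This proves item 4. ∎

### 4.2 Calls with a fixed weight matrix

Fix $c$, a point $\theta^0\in\Theta$, and $B>0$. We consider instances for which the solution of $\mathrm S(c)$ satisfies

$$\theta\in\Theta,\qquad\Delta(\theta,\theta^0)\le B.\tag{9}$$

A *reduction* is the computation of $\theta^1\in\Theta$ with $\Delta(\theta,\theta^1)\le B/8$.

The *spread* of a distribution is $\Gamma=\frac12\mathbb E\Delta(\theta,\theta')$, where $\theta'$ is an independent copy of $\theta$. If $\Gamma\le B/1000$, some point of the support is a reduction with probability at least $0.98$, by Markov's inequality.

Write $(p,q)=\lambda^{-1}(w(\theta,c)-w(\theta^0,c))$, so that $\sum_i|p_iq_i|\le B$. Choose $\varrho\ge1$ and a set $J$ such that $\cosh\theta_i^0\le C\lambda\varrho$ for $i\notin J$. With $\mu_i^\pm=1+e^{\pm\theta_i^0}/\lambda$, define $v=(\xi,\eta)\in\mathbb R^{2n}$ by

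$$(\xi_i,\eta_i)=(p_i,q_i)\quad(i\notin J),\qquad(\xi_i,\eta_i)=\Bigl(p_i\sqrt{\mu_i^-/\mu_i^+},\ q_i\sqrt{\mu_i^+/\mu_i^-}\Bigr)\quad(i\in J).$$

The entries of $v$ are at most $n^3$ in absolute value, and $\Gamma=-\mathbb E\langle\xi-\mathbb E\xi,\eta-\mathbb E\eta\rangle$.

**Lemma 2.** For every $i$,

$$|p_i|\le C\bigl(1+\lambda^{-1}\cosh\theta_i^0+|p_i|\bigr)|q_i|,\tag{10}$$

and the same holds with $p$ and $q$ exchanged. Moreover,

$$\sum_{|v_i|\le\varrho}v_i^2\le C\varrho B,\qquad\sum_{|v_i|>\varrho}|v_i|\le CB.$$

*Proof.* Let $d=|\theta_i-\theta_i^0|$. If $d\le1$, then $|p_i|$ and $|q_i|$ are within a factor $e$ of $\mu_i^+d$ and $\mu_i^-d$. If $d>1$, they are at least $\mu_i^+/e$ and $\mu_i^-/e$. This gives (10). It also gives $|\xi_i|\le C(\varrho+|\xi_i|)|\eta_i|$ and the symmetric inequality, both on and off $J$. Now use $\sum_i|\xi_i\eta_i|\le B$. ∎

Fix a prior and $Q\succ0$, and put $L_Qv=Q^{1/2}\xi+Q^{-1/2}\eta$. Consider the following sequence of $k$ calls. Let $m_j$ be the posterior mean of $v$ after $j$ calls, and let $\Gamma_j$ be the posterior spread. Call $j$ asks for the point $v^j$ of the transformed instance with $L_Qv^j=L_Qm_{j-1}$.

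Let $Z$ have columns $m_j-m_{j-1}$. For $\beta>0$, set

$$\Omega=ZZ^T,\qquad\Omega_\beta=\Omega(I+\Omega/\beta)^{-1},\qquad\Sigma_Q=\mathbb E\Omega_\beta.$$

**Lemma 3.** With $\chi=CB(\varrho/\beta+\beta^{-1/2})$, we have $\operatorname{tr}\Sigma_Q\le\beta\chi$. For $\gamma>0$,

$$\Pr\Bigl(\min_j\Gamma_j>\gamma\Bigr)\le\frac2k\Bigl(\chi+\gamma^{-1}\operatorname{tr}(L_Q\Sigma_QL_Q^T)\Bigr).$$

For $Q=I$ and $\gamma=\beta$, the right-hand side is at most $6\chi/k$.

*Proof.* Split $v_i$ into its parts on $\{|v_i|\le\varrho\}$ and $\{|v_i|>\varrho\}$. Let $S_i'$ and $S_i''$ be the square functions of the two martingales. Hadamard's inequality gives

$$\log\det(I+\Omega/\beta)\le\sum_i\bigl(2S_i'^2/\beta+2\log(1+S_i''^2/\beta)\bigr).$$

By (F1) and Lemma 2, the expectation is at most $\chi$. For the second term, integrate the tail bound against $2t/(\beta+t^2)$. The trace bound follows from $t/(1+t)\le\log(1+t)$.

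Let $y_j=L_Q(m_j-m_{j-1})$. For $\|a\|\le1$, the point $v'=v^j+\sum_{i<j}a_i(v^{i+1}-v^i)$ belongs to the instance and is known up to $O(\tau)$. Apply (3) to $v-v'$ and take the posterior expectation. Since $\langle\xi,\eta\rangle\le\frac14\|L_Q(\xi,\eta)\|^2$ for all vectors,

$$\Gamma_j\le\tfrac14\|L_Q(m_j-v')\|^2+O(\tau)=\tfrac14\Bigl\|y_j-\sum_{i<j}a_iy_i\Bigr\|^2+O(\tau).$$

The ratio of consecutive leading principal minors of $I+\gamma^{-1}Z^TL_Q^TL_QZ$ is

$$1+\min_a\Bigl(\gamma^{-1}\Bigl\|y_j-\sum_{i<j}a_iy_i\Bigr\|^2+\|a\|^2\Bigr).$$

It is therefore at least $2$ whenever $\Gamma_j>\gamma$. If this happens for all $j$, then monotonicity and concavity of $\log\det$ give

$$\begin{aligned}k\log2&\le\log\det\bigl(I+Z^TZ/\beta+Z^TL_Q^TL_QZ/\gamma\bigr)\\&\le\log\det(I+\Omega/\beta)+\gamma^{-1}\operatorname{tr}(L_Q\Omega_\beta L_Q^T).\end{aligned}$$

Markov's inequality completes the proof. ∎

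**Proposition 2.** Under (9), a reduction can be computed with probability at least $0.9$ using $C(1+\sqrt B)$ calls.

*Proof.* Take $J=\{1,\dots,n\}$, $\varrho=1$, $Q=I$, and $\beta=\gamma=B/1000$ in Lemma 3. Stop when $\Gamma_j\le\gamma$, and apply Lemma 1. ∎

Propositions 1 and 2 recover the classical cost $\widetilde O(b^{16}b^{29})=\widetilde O(\sqrt n)$. We next save a factor $b$.

### 4.3 Faster reductions from random products

Suppose that $b^{56}\le B\le Cb^{58}$. Suppose also that we know index sets $H,K,Y$, a subspace $\mathcal N$, the restriction of $P$ to $\mathcal N$, and vectors $a,a'\in\mathcal N$ with the following properties.

**(B1)** $|H|,\dim\mathcal N\le C\ell b^{48}$, $|Y|\le Cb^{40}$, and $\mathcal N\supset\mathbb R^K+P\mathbb R^K$.

**(B2)** $\cosh\theta_i^0\le C\lambda A$ for $i\notin K\cup Y$, and $\cosh\theta_i^0\le C\lambda\rho$ for $i\notin H\cup K\cup Y$.

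**(B3)** $\|(I-P)p-a\|^2+\|Pq-a'\|^2\le C\rho B$.

A *pool* consists of $C\ell b^{44}$ full sign vectors and $C\ell b^{36}$ sign vectors on $H$, all independent, together with their products with $P$. The next lemma replaces the unknown $P$ in (B3) by a known matrix, at the price of a subspace of small dimension.

**Lemma 4.** Consider a prior on the instances satisfying (9) and (B1)–(B3). With probability at least $0.97$, conditioning on part of a pool and on an event of high probability yields a posterior with the following property. For its mean $\bar P=\mathbb EP$, there is a subspace $\mathcal U$ with $\dim\mathcal U\le C\ell b^{52}$ and

$$\mathbb E\bigl[\operatorname{dist}^2((I-\bar P)p,\mathcal U)+\operatorname{dist}^2(\bar Pq,\mathcal U)\bigr]\le C\rho B.\tag{11}$$

*Proof.* We write the argument for $p$ and $T=I-P$. It is run simultaneously for $q$ and $P$, which changes only the constants.

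*Decomposition.* Call $i\notin K\cup Y$ large if $i\in H$ and $|p_i|>A$, or if $i\notin H$ and $|p_i|>\rho$. By (10) and (B2), each large index has $|p_iq_i|\ge\rho/C$. There are thus at most $Cb^{32}$ of them.

Let $z$ be the restriction of $p$ to $Y$ and the large indices, rounded to multiples of $1/n$. Let $z^\circ$ be the part of $z$ outside $Y$. Then $z$ takes at most $\exp(C\ell b^{40})$ values, and $z^\circ$ takes at most $\exp(C\ell b^{32})$ values. By (10),

$$p=z+p^K+p^H+p^0,\qquad p^K\in\mathbb R^K,\quad p^H\in\mathbb R^H,\quad\|p^H\|^2\le CAB,\quad\|p^0\|^2\le C\rho B.$$

Let $\Lambda$ be the orthogonal projection onto $\mathcal N^\perp$. From (B1) and (B3),

$$\|\Lambda T(z+p^H)\|^2\le C\rho B,\qquad\|\Lambda Tz\|^2\le CAB.\tag{12}$$

*A uniform bound.* Since $T$ is known on $\mathcal N$, the product $Tg$ determines $\langle g,\Lambda Tz\rangle$ for every possible $z$, up to $O(\tau)$. Read $C\ell b^{40}$ full sign vectors. Condition on their products and on the event in (F2) for all vectors $\Lambda Tz$, where $z$ ranges over its possible values. Any two instances that remain have the same empirical means, up to $O(\tau)$. Hence

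$$\|\Lambda T'z\|^2\le CAB\tag{13}$$

even when $T'$ and $z$ come from different remaining instances.

*Decoupling.* Choose $j$ uniformly from $\{0,\dots,\lceil\ell b^{44}\rceil-1\}$ and read $j$ further products. Independently each time, use a sign vector on $H$ with probability $b^{-8}$, and a full one otherwise.

Under the resulting posterior, let $\iota_1$ be the mutual information between $z$ and one more full observation. Let $\iota_2$ be that between $z^\circ$ and one more observation on $H$. The chain rule bounds their averages, over $j$ and the observations, by

$$\frac{C\ell b^{40}}{\ell b^{44}}\quad\text{and}\quad\frac{C\ell b^{32}}{b^{-8}\ell b^{44}}.$$

By Markov's inequality, with probability at least $0.98$ the pool is not exhausted and

$$\iota_1,\iota_2\le Cb^{-4}=C\rho/A.$$

Fix such a posterior. All expectations below refer to it.

*Testing.* Put $\bar T=\mathbb ET$. Let $y$ be the projection of $\bar Tz^\circ$ onto $(\mathcal N+\bar T\mathbb R^Y)^\perp$. For $t>0$, let $y_t$ be the projection of $y$ onto the eigenspaces of $\mathbb Eyy^T$ with eigenvalues at most $t$. Set $\phi(t)=\mathbb E\|y_t\|^2$. Note that $y_t$ is a function of $z^\circ$.

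For a fresh full sign vector $g$, consider $\langle g,y_t\rangle\langle g,\Lambda Tz\rangle$. Its mean is $\mathbb E\langle y_t,\Lambda Tz\rangle$. If $T$ is replaced by an independent copy, the mean becomes $\mathbb E\langle y_t,\Lambda\bar Tz\rangle=\phi(t)$. In both cases the second moment is at most $CAB\phi(t)$, by (13) and (F2). Therefore (F3) and (12) give

$$\phi(t)\le C\sqrt{\rho B\phi(t)}+C\sqrt{AB}\;\mathbb E\|(Ty_t)_H\|+O(\tau).$$

For a fresh sign vector $g$ on $H$, consider $|\langle Tg,y_t\rangle|$. Its mean is at least $\frac12\mathbb E\|(Ty_t)_H\|$. With an independent copy of $T$, its mean is at most $\sqrt{t|H|}$, because $\mathbb Ey_ty_t^T\preceq tI$. Both second moments are at most $\phi(t)$. By (F3),

$$\mathbb E\|(Ty_t)_H\|\le2\sqrt{t|H|}+C\sqrt{\rho\phi(t)/A}+O(\tau).$$

Combining the two estimates yields

$$\phi(t)\le C\rho B\sqrt{t/t_0}\qquad\text{for }t\ge t_0:=\frac{\rho^2B}{A\ell b^{48}}.$$

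The number of eigenvalues of $\mathbb Eyy^T$ above $t_0$ is consequently at most

$$\sum_{i\ge0}\frac{\phi(2^{i+1}t_0)}{2^it_0}\le\frac{C\rho B}{t_0}=C\ell b^{52}.$$

Let $\mathcal U$ contain their eigenvectors, $\mathcal N$, and $\bar T\mathbb R^{H\cup K\cup Y}$. Then $\operatorname{dist}(\bar Tp,\mathcal U)\le\|y_{t_0}\|+\|p^0\|$, which proves (11). ∎

**Proposition 3.** Under (9) and (B1)–(B3), with $b^{56}\le B\le Cb^{58}$, a reduction can be computed with probability at least $0.9$ from one pool and $C\ell^2b^{28}$ further calls.

*Proof.* By Lemma 1, we may fix a prior. Apply Lemma 4. Then use Lemma 3 with

$$J=H\cup K\cup Y,\qquad\varrho=\rho,\qquad\beta=b^2B,$$

so that $\chi\le Cb^{28}$. With probability at least $0.99$, at most $Cb^{28}$ calls with $Q=I$ produce a posterior with $\Gamma\le\beta$. With probability at least $0.99$, this posterior still satisfies (11), with a larger constant. We take it as the new prior.

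Let $k=\lceil C\ell^2b^{28}\rceil$, and let $\mathcal S$ be the closed convex hull of the matrices $\Sigma_Q$. Each $\Sigma\in\mathcal S$ satisfies $\Sigma\preceq\mathbb Evv^T$ and $\operatorname{tr}\Sigma\le\beta\chi$. Write $\Sigma=FF^T$, and split $F$ into blocks $F_1,F_2$ corresponding to $\xi,\eta$. We estimate $N=F_1^TF_2$ in two ways.

*The Frobenius norm of $N$ is small.* For two possible solutions,

$$|\xi_i||\eta_i'|\le|\xi_i\eta_i|+|\xi_i'\eta_i'|+|\xi_i-\xi_i'||\eta_i-\eta_i'|.$$

Indeed, one of the first two terms suffices if $\theta_i,\theta_i'$ lie on the same side of $\theta_i^0$, and the third suffices otherwise. Hence

$$\sum_i\mathbb E|\xi_i|\,\mathbb E|\eta_i|\le2B+2\Gamma\le4\beta.$$

Integrating (F1) over $[n^{-5},n^5]$ gives $\mathbb E\sqrt{\Omega_{ii}}\le30\ell\,\mathbb E|v_i|+n^{-5}$ for every $Q$. Moreover, matrices $0\preceq W,W'\preceq\beta I$ satisfy

$$\operatorname{tr}(WW')\le\sum_i\|We_i\|\|W'e_i\|\le\beta\sum_i\sqrt{W_{ii}W'_{ii}}.$$

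Apply this to the $\xi$-block of $\Omega_\beta$ in one run and the $\eta$-block in an independent run, possibly with a different $Q$. Taking expectations and convex combinations gives

$$\|N\|_F^2=\operatorname{tr}(F_1F_1^TF_2F_2^T)\le C\ell^2\beta^2.\tag{14}$$

*The matrix $N$ is close to low rank.* Undo the scaling on $J$, obtaining matrices $F_p,F_q$. Then

$$N=F_p^TF_q=\bigl((I-\bar P)F_p\bigr)^TF_q+F_p^T\bigl(\bar PF_q\bigr).$$

By (11) and $\Sigma\preceq\mathbb Evv^T$, each of $(I-\bar P)F_p$ and $\bar PF_q$ is a matrix with columns in $\mathcal U$ plus a matrix of Frobenius norm at most $C\sqrt{\rho B}$. The rows of $F_p,F_q$ outside $J$ have Frobenius norm at most $\sqrt{\beta\chi}$. Thus $N$ is within nuclear distance $C\sqrt{\rho B\beta\chi}$ of a matrix of rank $h\le C\ell b^{52}$. Bounding the $h$ largest singular values by (14), we obtain

$$\|N\|_*\le C\sqrt h\,\ell\beta+C\sqrt{\rho B\beta\chi}\le C\ell^{3/2}b^{28}B.$$

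*Choice of $Q$.* By (F4), every $\Sigma\succeq0$ admits a $Q$ with $\operatorname{tr}(L_Q\Sigma L_Q^T)<4\|N\|_*+B$. The set $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le\beta\chi\}$ is compact, so $Q$ can be restricted to a compact convex set independent of the prior. We make this restriction from the outset.

The trace is convex in $Q$ and linear in $\Sigma$. The minimax theorem therefore gives one $Q$ with

$$\operatorname{tr}(L_Q\Sigma L_Q^T)\le C\ell^{3/2}b^{28}B\qquad\text{for all }\Sigma\in\mathcal S.$$

This includes $\Sigma=\Sigma_Q$. By Lemma 3, $k$ calls with this $Q$ reach spread at most $B/1000$ with probability at least $0.99$. The failure probabilities, including that of the final output, total at most $0.08$. ∎

### 4.4 The main result

One pool costs as much as a whole phase is allowed to cost. It remains to show that pools can be reused.

**Proposition 4.** Under (4), Algorithm 1 can be implemented with $\widetilde O(b^{44})$ calls and success probability at least $1/2$.

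*Proof.* Start each subproblem from the point and the bound $B$ in Proposition 1(3). To halve $B$, perform $C\ell$ independent reductions, an odd number, and take their coordinatewise median. Except with probability $n^{-3}$, at least three quarters of them succeed. In each coordinate, at least a quarter of all outputs are then successful and lie at or beyond the median, as seen from the solution. Each summand of $\Delta$ increases away from the solution, so the median has $\Delta\le4B/8$.

After $O(\ell)$ halvings, $B\le n^{-40}$. Since $\Delta$ dominates the squared Euclidean distance, the result rounds to the same grid point as the exact solution, except with probability $O(n^{-9})$.

We use Proposition 2 in three cases: for the first subproblem, after iterations with $M(\theta,c)>b^{76}$, and whenever $B<b^{56}$. Otherwise we use Proposition 3.

*Verification of (B1)–(B3).* Keep a set $H\subset\bar H$, and reset it to $\bar H$ whenever $|\bar H\setminus H|>b^{40}$. Query $Pe_i$ and $P^2e_i$ when $i$ enters $K$.

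Consider the subproblem $\mathrm S(c^+)$, with solution $\theta^+$ and current approximation $\theta^0$. Put $t_i=\rho$ for $i\notin\bar H$ and $t_i=A$ for $i\in\bar H\setminus K$. Define

$$Y=(\bar H\setminus H)\cup\{i\notin K:\cosh\theta_i^0>e^4\lambda t_i\}.$$

Then (B2) holds. For an index in the second set, follow the sequence

$$c,\quad\theta,\quad\theta+c^+-c,\quad\theta^+,\quad\theta^0.$$

Since $\cosh c_i\le\lambda t_i$, some link changes coordinate $i$ by more than one and ends with hyperbolic cosine above $\lambda\rho$. This cannot be the second link, and the other links have $M\le Cb^{76}$. By (6), there are at most $Cb^{76}/(\lambda\rho)=Cb^{34}$ such indices. So $|Y|\le Cb^{40}$.

The pair $(p,q)$ differs from $\lambda^{-1}(\dot x,\dot s)$ in Proposition 1(3) by a pair known up to $n^{-6}$. Multiplying its components by $I-P$ and $P$ gives $a$ and $a'$. Then (3) and $b^{58}\le\rho B$ give (B3). Two more calls determine $P$ on $\mathcal N=\mathbb R^K+P\mathbb R^K+\operatorname{span}\{a,a'\}$, and (B1) follows.

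*Reuse of the pools.* Keep $O(\ell^2)$ independent pools, one for each halving and each repetition within a subproblem. Use the same pools for all subproblems. Redraw only the sign vectors on $H$, and only when $H$ is reset.

Call the run of Algorithm 1 in which Step 1 is always correct the *ideal run*. It depends only on the instance and the grid shifts, so its subproblems and sets are independent of the pools. Within a subproblem, the input of each halving is independent of the pools assigned to that halving. Hence the procedure fails on any given subproblem of the ideal run with probability at most $n^{-2}$. By a union bound, with probability at least $1/2$ it fails on none. In that event, the actual run equals the ideal run, by induction.

*Cost.* Up to logarithmic factors, Proposition 1 gives the following counts.

| Purpose | Calls |
|---|---|
| Full sign vectors | $b^{44}$ |
| Sign vectors on $H$ | $b^{8}\cdot b^{36}$ |
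| Products for indices in $K$ | $b^{44}$ |
| First subproblem | $b^{37}$ |
| Subproblems following $M>b^{76}$ | $b^{15}\cdot b^{29}$ |
| Other subproblems | $b^{16}\cdot b^{28}$ |

We abort any run that exceeds this budget or violates one of the size bounds. ∎

**Theorem 1.** Let $0<\varepsilon\le1/2$. There is a randomized algorithm with the following property. For every problem (1) satisfying (A1) and (A2), it accesses $f$ and $G$ only through calls (2) and returns $(u,s)$ with

$$f'(u)=G'^*s,\qquad\|\min\{G(u),s\}\|\le\varepsilon R.$$

The expected number of calls is at most $Cn^{22/45}(\log 2n)^C\log(1/\varepsilon)$. The matrices $Q$ may be dense, and the computation between calls is not bounded.

*Proof.* Rescale $\mathcal V$ so that $R=1/2$. Put $\bar x=G(\bar u)$ and $\mathcal V_t=\mathcal V+t(\mathbf 1,\mathbf 1)$ for $0<t\le1$. We maintain a positive point with

$$(x,s)\in\mathcal V_t,\qquad x_is_i\ge t/2,\qquad\langle x,s\rangle\le5nt.\tag{15}$$

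Since $x_0=(I-P)\bar x-P\bar s$ has norm at most $1/2$, the point $(\mathbf 1+x_0,\mathbf 1-x_0)$ satisfies (15) for $t=1$.

Comparing any positive $(x',s')\in\mathcal V_t$ with $(\bar x+t\mathbf 1,\bar s+t\mathbf 1)$ in (3) gives

$$t\sum_i(x_i'+s_i')\le\langle x',s'\rangle+2nt.\tag{16}$$

We show how to halve $t$. The instance $\mathcal V_{3t/8}$ contains a positive point. Minimizing its convex function plus $-\frac t2\sum_i\log x_i$ therefore gives a positive $(x^*,s^*)\in\mathcal V_{3t/8}$ with $x_i^*s_i^*=t/2$. By (16), $\sum_i(x_i^*+s_i^*)\le10n/3$. Applying (3) to $(x,s)$ and $(x^*,s^*)+\frac{5t}8(\mathbf 1,\mathbf 1)$ yields

$$\langle x,s^*\rangle+\langle s,x^*\rangle\le9nt.$$

Scale diagonally so that $x=s$, and divide by $\sqrt{t/2}$. All entries of the current point are then at least one, and the scaled $\mathcal V_{3t/8}$ satisfies (4). Run Algorithm 1 on it. In the original units, let $(\hat x,\hat s)$ be the point of Proposition 1(4), and set

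$$(x^+,s^+)=\tfrac45(\hat x,\hat s)+\tfrac15(x,s)\in\mathcal V_{t/2}.$$

This point is positive, and $x_i^+s_i^+\ge\frac{16}{25}\cdot\frac t2$. Moreover,

$$\langle x^+,s^+\rangle=\tfrac45\langle\hat x,\hat s\rangle+\tfrac15\langle x,s\rangle-\tfrac14\langle x^+-x,s^+-s\rangle.$$

By (3) and (16),

$$-\langle x^+-x,s^+-s\rangle\le\tfrac t2\sum_i(x_i^++s_i^+)+\tfrac{nt^2}4\le\langle x^+,s^+\rangle+\tfrac54nt.$$

Since $\langle\hat x,\hat s\rangle\le(n+1)t/2$, we get $\langle x^+,s^+\rangle\le2.3\,nt$. Thus (15) holds at $t/2$ with a constant margin.

In scaled coordinates, $(x^+,s^+)$ is known to within $n^{-6}$, and its entries lie between $n^{-2}$ and $n^2$. One call with $Q=I$ in these coordinates returns an exact point of $\mathcal V_{t/2}$ within $O(n^{-6})$ of it, together with the corresponding $u$. We test positivity and (15) directly, and repeat the phase if the test fails. By Proposition 4, halving $t$ costs $\widetilde O(n^{22/45})$ calls in expectation.

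Finally, $(x-t\mathbf 1,s-t\mathbf 1)\in\mathcal V$, and

$$\|\min\{x-t\mathbf 1,s-t\mathbf 1\}\|\le\sqrt{5nt}+t\sqrt n.$$

Hence $O(\log(n/\varepsilon))$ phases suffice. ∎

## 5 Conclusions

Under (A1) and (A2), linear and convex quadratic programs with $n$ inequalities can be solved to high accuracy with polynomially fewer than $\sqrt n$ linear systems, provided that randomization, dense weights and unrestricted auxiliary computation are allowed. Stabilization makes this possible by confining large changes of scale to few coordinates, so that random information remains useful over many subproblems.

We do not claim that the exponent $22/45$ is optimal. The analysis leaves open whether a randomized method can achieve an exponent below $1/2$ with diagonal weights, or with polynomial work between solves.
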